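\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}
\small

\title{\bf Gaussian comparison and Sudakov constants of log-concave marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
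For an isotropic log-concave vector $X$ in $\R^n$, the expectation of every gauge is within a factor $C\sqrt{\ln(en)}$ of its Gaussian expectation.
We study how far this loss can be reduced by passing to the best marginal of a given dimension $m$.
We construct a vector for which every marginal of dimension $m\gr C\sqrt n$ loses a factor $1+cm/n$ in each direction of the comparison, on gauges which are not symmetric.
Conversely, for every $X$ and every $m\ls cn/\ln(en)$, a typical marginal loses at most $1+Cm/n$, for all gauges simultaneously.
For all $1\ls m\ls n$, the upper and the lower comparison constants of the best marginal have worst case orders
$$ 1+\sqrt{\frac{m\ln(en)}n}\qquad\text{and}\qquad\min\left\{\sqrt{\frac n{n-m+1}},\sqrt{\ln(en)}\right\}. $$
The second expression is also the worst case order of the $L_2$-Sudakov constant of the best marginal.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
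\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Many estimates for Gaussian processes pass to log-concave vectors through a comparison of the expectations of gauges, that is, of nonnegative sublinear functions.
Let $Y$ be an isotropic random vector in a Euclidean space $E$ and let $G_E$ be standard Gaussian in $E$.
We denote by $\alpha(Y)$ and $\beta(Y)$ the least constants for which
$$ \frac1{\alpha(Y)}\,\E\phi(G_E)\ls\E\phi(Y)\ls\beta(Y)\,\E\phi(G_E) $$
holds for every gauge $\phi$ on $E$.
The $L_2$-Sudakov constant $C_Y$ is the best constant in the inequality
$$ \varepsilon\sqrt{\ln N(V,\varepsilon B_2^E)}\ls C_Y\,\E\sup_{v\in V}\langle v,Y\rangle\qquad(V\subseteq E\text{ bounded},\ \varepsilon>0), $$
where $N(\cdot,\cdot)$ is the covering number.
Gaussian Sudakov minoration gives $C_Y\ls C\alpha(Y)$.

By the work of Eldan and Lehec~\cite{EL}, Bizeul and Klartag~\cite{BK} and Letwin~\cite{Letwin}, every isotropic log-concave vector $X$ in $\R^n$ satisfies
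\begin{equation}\label{eq:known}
\max\{\alpha(X),\beta(X)\}\ls C\sqrt{\ln(en)};
\end{equation}
see~\cite[Theorem~1.2]{Bizeul}.
Hmadi and Liakopoulos~\cite{HL} extended~\eqref{eq:known} to higher moments and showed that the largest value of $C_X$ has order $\sqrt{\ln(en)}$.
Their applications to weak and strong moments and to centroid bodies have since been sharpened by Zhang~\cite{Zhang} and Brazitikos~\cite{Brazitikos}.
The comparison itself is optimal, because of the cube and the product exponential measure.

For an index set contained in an $m$-dimensional subspace $E$, only the marginal $P_EX$ matters, and~\eqref{eq:known} gives the factor $C\sqrt{\ln(em)}$.
This is the bound used in~\cite[Proposition~A.3]{HL}, and its order is still $\sqrt{\ln(en)}$ when $m$ is a power of $n$.
We ask how much more can be gained if $E$ may be chosen.
The subspace is allowed to depend on $X$, but it must serve all gauges at once.
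A lower bound therefore requires an example which resists every choice of $E$.

\begin{theorem}\label{th:example}
There are absolute constants $c,C>0$ such that for every $n$ there is an isotropic log-concave vector $X$ in $\R^n$ with
$$ \min\{\alpha(P_EX),\beta(P_EX)\}\gr1+\frac{cm}n $$
for every subspace $E\subseteq\R^n$ of dimension $m\gr C\sqrt n$.
\end{theorem}

The example is built from a Gaussian measure perturbed by a random trilinear form, as in spin glass models at high temperature; see~\cite{GJ} for the use of convexity in that regime.
Its third moment tensor remains large on every subspace of dimension $m\gr C\sqrt n$, and a cubic perturbation of the Euclidean norm detects this.
A vector with independent identically distributed coordinates does not have this property, since differences of pairs of coordinates form a symmetric marginal of dimension $\lfloor n/2\rfloor$.

The next theorem shows that the example is extremal up to dimension $cn/\ln(en)$.
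We write $\nu_{n,m}$ for the Haar probability measure on the Grassmannian $G_{n,m}$.

\begin{theorem}\label{th:isometric}
Let $X$ be isotropic and log-concave in $\R^n$ and let $1\ls m\ls cn/\ln(en)$.
Then
$$ \int_{G_{n,m}}\sup_\phi\left|\frac{\E\phi(P_EX)}{\E\phi(G_E)}-1\right|d\nu_{n,m}(E)\ls\frac{Cm}n, $$
where the supremum is over all nonzero gauges on $E$.
\end{theorem}

In higher dimensions the two directions of the comparison behave differently.
Put
$$ \alpha_{n,m}=\min\left\{\sqrt{\frac n{n-m+1}},\sqrt{\ln(en)}\right\},\qquad\beta_{n,m}=1+\sqrt{\frac{m\ln(en)}n}. $$

\begin{theorem}\label{th:isomorphic}
Let $1\ls m\ls n$.
\begin{enumerate}
\item[{\rm (i)}] If $X$ is uniform on $[-\sqrt3,\sqrt3]^n$, then $C\alpha(P_EX)\gr C_{P_EX}\gr c\alpha_{n,m}$ for every $E\in G_{n,m}$.
\item[{\rm (ii)}] If $X$ has independent symmetric exponential coordinates of variance one, then $\beta(P_EX)\gr c\beta_{n,m}$ for every $E\in G_{n,m}$.
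\item[{\rm (iii)}] For every isotropic log-concave $X$ in $\R^n$, the subspaces $E$ with
$$ \alpha(P_EX)\ls C\alpha_{n,m}\qquad\text{and}\qquad\beta(P_EX)\ls C\beta_{n,m} $$
have $\nu_{n,m}$-measure at least $3/4$.
\end{enumerate}
\end{theorem}

Thus the Sudakov estimate of~\cite{HL} cannot be improved by discarding $n/\ln(en)$ dimensions, however they are chosen, whereas a typical marginal of dimension $n/2$ satisfies Sudakov minoration with an absolute constant.
Together, the three theorems give an analogue of Dvoretzky's theorem with the optimal dependence on the error, for errors of size at least $n^{-1/2}$.

\begin{corollary}\label{cor:dimension}
Let $m(n,\varepsilon)$ be the largest $m$ such that every isotropic log-concave vector in $\R^n$ has an $m$-dimensional marginal $Y$ with $\max\{\alpha(Y),\beta(Y)\}\ls1+\varepsilon$.
If $n\gr C$ and $\varepsilon\gr n^{-1/2}$, then
$$ m(n,\varepsilon)\simeq n\min\left\{1,\ \varepsilon,\ \frac{1+\varepsilon^2}{\ln(en)}\right\}. $$
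\end{corollary}

The transition at $n/\ln n$ is abrupt.
The best constant that can be guaranteed is $1+O(1/\ln n)$ in dimension $cn/\ln n$, and it exceeds $2$ in dimension $Cn/\ln n$.

The closest earlier result known to us is due to Brazitikos~\cite{Brazitikos}.
For the normalized sum of $N$ independent isotropic log-concave vectors in $\R^m$, he bounded both comparison constants by $C\sqrt{1+\ln(em)/N}$, and he obtained the factor $1\pm\varepsilon$ for norms when $N\gr C\varepsilon^{-2}\ln(em)$.
Such a sum is one particular marginal of a product measure in dimension $n=Nm$, and the error is $C\sqrt{m\ln(em)/n}$.
Our upper estimates concern typical subspaces and assume no independence.
The central limit theorem for convex sets~\cite{Klartag-2007} gives approximation in total variation in dimension $n^c$.
For $m=1$ the optimal rate $1/n$ was recently obtained by Hu~\cite{Hu} in Wasserstein distance and by Klartag~\cite{Klartag-2026} in Kolmogorov distance.

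The upper estimates use Eldan's stochastic localization~\cite{Eldan}, as do~\cite{EL,BK} and the central limit theorems of~\cite{EMZ}.
We run it in $\R^n$, independently of the subspace.
For Theorem~\ref{th:isometric} we replace each localized measure by the Gaussian measure with the same mean and covariance, which cancels the second order terms in It\^o's formula.
The initial time interval is treated by a cumulant expansion of length $\ln n$, in the spirit of Barbour~\cite{Barbour} and Fathi~\cite{Fathi}.
This step relies on the recent proof of the Kannan--Lov\'asz--Simonovits conjecture~\cite{BKL}.

Three questions are left open.
The gauges in Theorem~\ref{th:example} are not symmetric, and we do not determine the optimal almost isometric rate for norms.
Nor do we determine the error of the best marginal when $m=o(\sqrt n)$, or the order of $\alpha-1$ when $n/\ln n\ll m\ll n$.

Section~\ref{sec:prelim} collects the results that we quote.
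The examples, which prove Theorem~\ref{th:example} and Theorem~\ref{th:isomorphic}(i),(ii), are in Section~\ref{sec:examples}.
Section~\ref{sec:isomorphic} contains the proof of Theorem~\ref{th:isomorphic}(iii).
In Section~\ref{sec:tensors} we estimate Gaussian images of tensors, and in Section~\ref{sec:isometric} we deduce Theorem~\ref{th:isometric} and Corollary~\ref{cor:dimension}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminary results}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, $L=\ln(en)$ and $\delta=m/n$.
The letters $c,C,C_1,\ldots$ stand for positive absolute constants, and $\simeq$ is equality up to such constants.
Isotropic means centered with identity covariance.
Standard Gaussian vectors are denoted by $G,G',G_i$ in $\R^n$ and by $g,g_i$ in $\R^m$, and they are independent of each other and of $X$.
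We write $\gamma_\Sigma$ for the centered Gaussian measure on $\R^m$ with covariance $\Sigma$, and $\gamma_s=\gamma_{sI}$.
Tensors are identified with multilinear forms, $\|\cdot\|_\HS$ is their Euclidean norm, and $\|\cdot\|$ is the operator norm of a matrix.
The Poincar\'e constant of $Y$ is the least $P$ such that $\Var f(Y)\ls P\,\E|\nabla f(Y)|^2$ for all locally Lipschitz $f$.
Gaussian concentration, estimates for nets and bounds for the singular values of Gaussian matrices are used freely; see~\cite{AGM}.

\begin{lemma}\label{lem:external}
Let $X$ be isotropic and log-concave in $\R^n$.
\begin{enumerate}
\item[{\rm (1)}] The Poincar\'e constant of $X$ is at most $C$.
\item[{\rm (2)}] $\|\E\langle X,v\rangle X\otimes X\|_\HS\ls C|v|$ for every $v\in\R^n$.
\item[{\rm (3)}] The density of $X$ is at most $C^n$, and $\Prob\{|X|>C\sqrt n\}\ls e^{-\sqrt n}$.
\end{enumerate}
\end{lemma}

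Part~(1) is~\cite[Theorem~1.1]{BKL}, whose proof builds on a criterion of Song and Zhang.
Part~(2) is from~\cite{Letwin}.
Part~(3) consists of the slicing theorem~\cite{KL-slicing} and Paouris' inequality~\cite{Paouris}.

\paragraph{Gauges.}
For a gauge $\phi$ on $\R^m$ put $\ell(\phi)=\E\phi(g)$.
For almost every $x$, every $y$ and every $m\times m$ matrix $M$,
\begin{equation}\label{eq:gauge}
\langle\nabla\phi(x),y\rangle\ls\phi(y),\qquad|\nabla\phi(x)|\ls3\ell(\phi),\qquad\E\phi(Mg)\ls\|M\|\,\ell(\phi).
\end{equation}
The first inequality is sublinearity.
It gives $\ell(\phi)\gr\E\langle\nabla\phi(x),g\rangle_+$, and hence the second.
The third is Jensen's inequality, since $\|M\|g$ has the law of $Mg$ plus an independent centered vector.
Gaussian integration by parts and the first inequality also give
\begin{equation}\label{eq:laplacian}
0\ls\Delta(\phi*\gamma_s)\ls\ell(\phi)/\sqrt s,\qquad\Delta(\phi*\gamma_1)(0)=\E\langle\nabla\phi(g),g\rangle=\ell(\phi).
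\end{equation}

\paragraph{Stochastic localization.}
We refer to~\cite{KL-survey} for the following facts.
Let $X$ be isotropic and log-concave, and let $\theta_t$ be the sum of $tX$ and an independent standard Brownian motion.
The conditional law of $X$ given $\theta_t$ has density proportional to $e^{\langle\theta_t,x\rangle-t|x|^2/2}$ with respect to the law of $X$.
Let $a_t$, $A_t$ and $H_t$ be its mean, covariance and third central moment tensor, and put $H_{t,i}=H_t(e_i,\cdot,\cdot)$.
As functions of $\theta_t$, they satisfy $\partial_ia_t=A_te_i$ and $\partial_iA_t=H_{t,i}$.
For a standard Brownian motion $B$,
\begin{equation}\label{eq:sde}
da_t=A_t\,dB_t,\qquad dA_t=\sum_iH_{t,i}\,dB_t^i-A_t^2\,dt,
\end{equation}
with $a_0=0$, $A_0=I$ and $a_t\to X$ in $L_2$.
By the Brascamp--Lieb inequality, the conditional law has Poincar\'e constant at most $1/t$.
Applying this to linear and quadratic functions and using the Cauchy--Schwarz inequality, we get, for symmetric $M$,
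\begin{equation}\label{eq:BL}
A_t\preceq\frac1tI,\qquad\Big(\sum_i\langle H_{t,i},M\rangle^2\Big)^{1/2}\ls\frac2t\|MA_t^{1/2}\|_\HS.
\end{equation}
We also use the following comparison from~\cite{EL}.
If $(N_t)$ is a continuous martingale in $\R^m$ with $N_0=0$ and quadratic variation $[N]_\infty\preceq r^2I$, then every gauge satisfies
\begin{equation}\label{eq:martingale}
\E\phi(N_\infty)\ls r\,\ell(\phi).
\end{equation}

\paragraph{Random matrices and subspaces.}
From now on $\Gamma$ is an $m\times n$ matrix with independent $N(0,1/n)$ entries.
For a matrix $M$ with $n$ rows, a positive semidefinite matrix $Q$ and a Haar distributed $E\in G_{n,m}$, Chevet's inequality and its orthogonal version give
\begin{equation}\label{eq:chevet}
\E\|\Gamma M\|\ls\frac{\|M\|_\HS+\sqrt m\,\|M\|}{\sqrt n},\qquad\E\|P_EQP_E\|\ls C\,\frac{\Tr Q+m\|Q\|}n.
\end{equation}
If $A$ is positive definite and $k=n-m\gr1$, the low $M^*$-estimate~\cite{PT} for the ellipsoid $A^{-1}B_2^n$ states that
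\begin{equation}\label{eq:lowM}
\min_{v\in E,\,|v|=1}|Av|\gr c\sqrt{k/\Tr A^{-2}}
\end{equation}
with probability at least $1-Ce^{-ck}$.

A flattening of a tensor $T$ of order $k\gr2$ on $\R^n$ is a matrix obtained by dividing its indices into two nonempty groups.
Let $[T]$ be the largest operator norm of a flattening.
Then $\|T\|_\HS\ls\sqrt n\,[T]$, so every flattening has Schatten norm $\|\cdot\|_{S_p}$ at most $n^{1/p}[T]$ when $p\gr2$.
The noncommutative Khintchine inequality bounds the $L_p(S_p)$ norm of a Gaussian series with matrix coefficients by $C\sqrt p$ times the larger of the $S_p$ norms of the block row and the block column of the coefficients.
Applying it $k-2$ times, as in~\cite[Section~9.8]{Pisier}, we obtain
\begin{equation}\label{eq:NCK}
\E\|T(G_1,\ldots,G_{k-2},\cdot,\cdot)\|\ls(C\sqrt p)^{k-2}n^{1/p}[T],\qquad p\gr2.
\end{equation}

Finally, we need three properties of Wick products $\wick{\xi_1\cdots\xi_k}$ of centered jointly Gaussian variables~\cite[Chapters~3 and~4]{Janson}.
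\begin{enumerate}
\item[(W1)] The product $\xi_1\cdots\xi_k$ is the sum, over all families of disjoint pairs of indices, of the product of the covariances of the pairs times the Wick product of the unpaired variables.
\item[(W2)] $\E(\wick{\xi_1\cdots\xi_k}\,\wick{\eta_1\cdots\eta_k})=\sum_\sigma\prod_i\E\xi_i\eta_{\sigma(i)}$, where $\sigma$ runs over all permutations.
\item[(W3)] Wick products are multilinear and factor over independent groups of variables. The conditional expectation of a Wick product, given further jointly Gaussian variables, is the Wick product of the conditional expectations.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds on every marginal}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{The cubic example.}
For a tensor $T$ of order three, let $\|T\|_\inj$ be the maximum of $T(x,y,z)$ over unit vectors.
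By a net argument, there is $C_0$ such that a tensor on $\R^d$ with independent standard Gaussian entries satisfies $\|T\|_\inj\ls C_0\sqrt d$ with probability at least $0.99$.
Let $\mathcal T$ be the convex set of tensors on $\R^n$ with $\|T\|_\inj\ls C_0\sqrt n$.
For $T\in\mathcal T$, let $\mu_T$ be the probability measure on $(3\sqrt nB_2^n)^3$ with density proportional to
$$ \exp\left(-\frac{|x|^2+|y|^2+|z|^2}2+\frac{T(x,y,z)}{12C_0n}\right). $$
Changing the signs of two of the vectors $x,y,z$ preserves $\mu_T$.
Changing the sign of one of them transforms $\mu_T$ into $\mu_{-T}$.

\begin{lemma}\label{lem:gibbs}
Let $T\in\mathcal T$.
The measure $\mu_T$ is log-concave, with Poincar\'e constant at most $2$.
The conditional covariance of each of $x,y,z$, given the other two, is at least $I/12$.
For every tensor $S$ of order three,
\begin{equation}\label{eq:variance}
c\|S\|_\HS^2\ls\Var_{\mu_T}S(x,y,z)\ls C\|S\|_\HS^2.
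\end{equation}
\end{lemma}

\begin{proof}
The second derivative of $T(x,y,z)$ in the direction $(u,v,w)$ is
$$ 2\bigl(T(u,v,z)+T(u,y,w)+T(x,v,w)\bigr)\ls6C_0n\,(|u|^2+|v|^2+|w|^2) $$
on the support.
Hence the potential has Hessian at least $I/2$, which gives the first assertion.

Given $y$ and $z$, the vector $x$ is a standard Gaussian vector, shifted by at most $\frac34\sqrt n$ and conditioned to lie in $3\sqrt nB_2^n$.
The conditioning event has probability at least $\Prob\{|G|\ls2\sqrt n\}\gr3/4$.
Therefore every one-dimensional marginal has density at most $1$, and thus variance at least $1/12$.
Using this for $x$, $y$ and $z$ in turn,
$$ \Var S(x,y,z)\gr\frac1{12}\sum_i\E S(e_i,y,z)^2\gr\frac1{12^2}\sum_{i,j}\E S(e_i,e_j,z)^2\gr\frac1{12^3}\|S\|_\HS^2. $$
By the sign symmetries, linear forms in one of the three vectors and bilinear forms in two distinct ones have mean zero.
Three successive applications of the Poincar\'e inequality then give the upper bound.
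\end{proof}

Put $M(T)=\int x\otimes y\otimes z\,d\mu_T$.
The derivative of $M$ is $(12C_0n)^{-1}$ times the covariance operator of $x\otimes y\otimes z$.
Integrating~\eqref{eq:variance} along segments, we find that for $T,T'\in\mathcal T$,
\begin{equation}\label{eq:monotone}
\|M(T)-M(T')\|_\HS\ls\frac Cn\|T-T'\|_\HS,\qquad\langle M(T)-M(T'),T-T'\rangle\gr\frac cn\|T-T'\|_\HS^2.
\end{equation}
Extend $M$ to all tensors by composing it with the nearest point projection onto $\mathcal T$.
The extension is odd and $(C/n)$-Lipschitz.

Let $\mathcal S_m$ be the set of symmetric tensors $S$ of order three on $\R^m$ with $\|S\|_\inj\ls1$.
Each of the $m^2$ vectors $S(e_i,e_j,\cdot)$ has length at most $1$, so $\|S\|_\HS\ls m$.
For $n\times m$ matrices $U_1,U_2,U_3$ write $T\circ(U_1,U_2,U_3)=T(U_1\cdot,U_2\cdot,U_3\cdot)$.
For a linear isometry $U:\R^m\to\R^n$ put
$$ f_U(T)=\max_{S\in\mathcal S_m}\langle M(T)\circ(U,U,U),S\rangle\gr0. $$
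The monotonicity in~\eqref{eq:monotone} allows us to bound $f_U$ from below without computing $M(T)$.

\begin{proposition}\label{prop:third}
There is $T\in\mathcal T$ such that $f_U(T)\gr cm^{5/2}/n$ for every $m\gr C\sqrt n$ and every linear isometry $U:\R^m\to\R^n$.
\end{proposition}

\begin{proof}
Let $T$ have independent standard Gaussian entries and fix $U$.
Let $S_0$ be the symmetrization of the standard Gaussian tensor $T\circ(U,U,U)$.
Then $U^{\otimes3}S_0$ is the orthogonal projection of $T$ onto a subspace of dimension at least $m^3/6$.
Hence the reflection $T'=T-2U^{\otimes3}S_0$ has the same law as $T$.
With probability at least $1/2$,
$$ T,T'\in\mathcal T,\qquad\|S_0\|_\inj\ls C_0\sqrt m,\qquad\|S_0\|_\HS^2\gr m^3/12. $$
On this event,~\eqref{eq:monotone} gives
$$ \frac{cm^3}n\ls\langle M(T)-M(T'),U^{\otimes3}S_0\rangle\ls C_0\sqrt m\,\bigl(f_U(T)+f_U(T')\bigr). $$
It follows that $\E f_U(T)\gr2c_1m^{5/2}/n$.
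The function $f_U$ is $(Cm/n)$-Lipschitz, so Gaussian concentration yields
\begin{equation}\label{eq:fixedU}
\Prob\{f_U(T)<c_1m^{5/2}/n\}\ls e^{-cm^3}.
\end{equation}

Now fix contractions $U_1,U_2,U_3$.
Each entry of $M(T)\circ(U_1,U_2,U_3)$ is an odd $(C/n)$-Lipschitz function of $T$, so its second moment is at most $C/n^2$.
The Hilbert--Schmidt norm of this tensor is also $(C/n)$-Lipschitz.
Therefore
$$ \Prob\{\|M(T)\circ(U_1,U_2,U_3)\|_\HS>Cm^{3/2}/n\}\ls e^{-m^3}. $$
For $0<\rho<1$, every set of $n\times m$ contractions has a $\rho$-net in the operator norm with at most $(3/\rho)^{mn}$ elements.
By trilinearity, the supremum of the last norm over all triples of contractions is at most twice its maximum over triples from a $1/6$-net.
Outside an event of probability $e^{Cmn-m^3}$ we thus have
$$ |f_U(T)-f_{U'}(T)|\ls C_1\frac{m^{5/2}}n\|U-U'\| $$
for all isometries $U,U'$.
Apply~\eqref{eq:fixedU} on a net of the isometries with $\rho=c_1/(2C_1)$.
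We obtain $\inf_Uf_U(T)\gr c_1m^{5/2}/(2n)$ outside an event of probability $2e^{C_2mn-cm^3}$.
If $C$ is large, the sum of these probabilities over $m\gr C\sqrt n$ is less than $1/2$.
Since $\Prob\{T\in\mathcal T\}\gr0.99$, the required tensor exists.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:example}$]
Take $T$ from Proposition~\ref{prop:third}, let $(x,y,z)$ have law $\mu_T$, and put $Z=x+y+z$.
By Lemma~\ref{lem:gibbs}, $Z$ is centered and log-concave, its Poincar\'e constant is at most $6$, and its covariance satisfies $I/12\preceq\Sigma\preceq6I$.
For every symmetric tensor $S$ on $\R^n$ the sign symmetries give
\begin{equation}\label{eq:thirdZ}
\E S(Z,Z,Z)=6\langle M(T),S\rangle.
\end{equation}
Our example is $X=\Sigma^{-1/2}Z$.

Let $E$ have dimension $m\gr C\sqrt n$.
Choose an isometry $U$ from $\R^m$ onto $\Sigma^{-1/2}E$, and put $R=(U^{\mathsf T}\Sigma U)^{1/2}$ and $Y=R^{-1}U^{\mathsf T}Z$.
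Since $\Sigma^{1/2}UR^{-1}$ is an isometry onto $E$, the vector $Y$ is an isometric copy of $P_EX$.
Its Poincar\'e constant is at most $72$.
Take a maximizer in the definition of $f_U(T)$ and compose it in each variable with the contraction $R/\sqrt6$.
By~\eqref{eq:thirdZ}, this gives $S\in\mathcal S_m$ with
$$ \E S(Y,Y,Y)\gr cm^{5/2}/n. $$

Define $h(v)=S(v,v,v)/|v|^2$ and $h(0)=0$.
This function is odd and positively homogeneous.
For $v\ne0$,
$$ |h(v)|\ls|v|,\qquad|\nabla h(v)|\ls5,\qquad\|\nabla^2h(v)\|\ls C/|v|,\qquad\nabla^2h(v)v=0. $$
The Hessian of the Euclidean norm at $v$ is $|v|^{-1}P_{v^\perp}$.
Consequently, for a small absolute $c_0>0$, both functions $\phi_\pm(v)=|v|\pm c_0h(v)$ are gauges.
They satisfy $\E\phi_\pm(g)=\E|g|\ls\sqrt m$.

The Poincar\'e inequality gives $\Var h(Y)\ls C$, $\Var|Y|\ls C$ and $\Var|Y|^2\ls Cm$.
Hence
$$ m\,\E h(Y)=\E S(Y,Y,Y)-\operatorname{Cov}\bigl(h(Y),|Y|^2\bigr)\gr\frac{cm^{5/2}}n-C\sqrt m, $$
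and both $\E|Y|$ and $\E|g|$ lie between $\sqrt m-C/\sqrt m$ and $\sqrt m$.
Therefore
$$ \pm\bigl(\E\phi_\pm(Y)-\E\phi_\pm(g)\bigr)\gr\frac{cm^{3/2}}n-\frac C{\sqrt m}\gr\frac{cm}{2n}\,\E\phi_\pm(g) $$
as soon as $m^2/n$ exceeds a large absolute constant.
The gauge $\phi_+$ gives the bound for $\beta$, and $\phi_-$ gives the bound for $\alpha$.
\end{proof}

\paragraph{Product examples.}
For $m=n$ the next two examples appear in~\cite[Section~3]{HL}.
We show how much of each obstruction survives on an arbitrary subspace.

\begin{proof}[Proof of Theorem~$\ref{th:isomorphic}{\rm (i)}$]
A set consisting of two opposite unit vectors shows that $C_{P_EX}\gr c$.
We may therefore assume that $n\gr4$ and $k=n-m\ls n/100$.
Since $\sum_i|P_{E^\perp}e_i|^2=k$, the set $J=\{i:|P_{E^\perp}e_i|^2\ls2k/n\}$ has at least $n/2$ elements.
The points of $V=\{P_Ee_i:i\in J\}$ have mutual distances at least $\sqrt2-2/\sqrt{50}>1$, so $N(V,\frac12B_2^E)\gr n/2$.
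Hoeffding's inequality gives
$$ \E\max_{v\in V}\langle v,X\rangle\ls\sqrt3+\E\max_{i\in J}|\langle P_{E^\perp}e_i,X\rangle|\ls\sqrt3+C\sqrt{kL/n}. $$
Thus $C_{P_EX}\gr c\sqrt L/(1+\sqrt{kL/n})\gr c'\alpha_{n,m}$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:isomorphic}{\rm (ii)}$]
The numbers $d_i=|P_Ee_i|^2\in[0,1]$ have sum $m$, so $J=\{i:d_i\gr\delta/2\}$ has at least $m/2$ elements.
For $v\in E$ put $\phi(v)=\max_{i\in J}|v_i|/\sqrt{d_i}$.
Then $\E\phi(G_E)\ls C\sqrt{\ln(e|J|)}$.

Condition on $|X_1|,\ldots,|X_n|$, and choose $i\in J$ for which $|X_i|$ is largest.
The signs remain independent and symmetric, so $\operatorname{sgn}(X_i)(P_EX)_i$ has conditional expectation $d_i|X_i|$.
It follows that
$$ \E\phi(P_EX)\gr\sqrt{\delta/2}\;\E\max_{i\in J}|X_i|\gr c\sqrt\delta\,\ln(e|J|). $$
Hence $\beta(P_EX)\gr c\sqrt{\delta\ln(em)}$.
The absolute value of a linear functional gives $\beta(P_EX)\gr c$.
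Since $\delta L=\delta\ln(em)+\delta\ln(1/\delta)\ls\delta\ln(em)+1$, the assertion follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Isomorphic comparison on random marginals}\label{sec:isomorphic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the rest of the paper $X$ is an arbitrary isotropic log-concave vector in $\R^n$.
We first control both ends of the spectrum of $A_t$.
The proof adapts the method of Guan~\cite{Guan}, which becomes short once Lemma~\ref{lem:external}(2) is available.

\begin{lemma}\label{lem:spectrum}
There is an absolute $t_0\in(0,1/2)$ such that $\E\Tr e^{cA_t}\ls Cn$ and $\E\Tr A_t^{-2}\ls Cn$ for $0<t\ls t_0$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $A_t$.
In an orthonormal eigenbasis, write the squared entries of $H_t$ as $w_{ijl}\lambda_i\lambda_j\lambda_l$.
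The array $w$ is symmetric.
Lemma~\ref{lem:external}(2), applied to the isotropic image of the conditional law, gives $\sum_{j,l}w_{ijl}\ls C$ for each $i$.
For smooth $f$ on $(0,\infty)$, It\^o's formula and~\eqref{eq:sde} show that the drift of $\Tr f(A_t)$ is
\begin{equation}\label{eq:drift}
-\sum_i\lambda_i^2f'(\lambda_i)+\frac12\sum_{i,j,l}w_{ijl}\,\lambda_l\cdot\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}.
\end{equation}
By Cauchy's mean value theorem for $f'(x)$ and $-1/x$, the factor after the dot equals $\zeta^2f''(\zeta)$ for some $\zeta$ between $\lambda_i$ and $\lambda_j$.

First take $f(x)=\ln(1+e^{D(x-2)})$ with $D\gr1$.
This function is increasing and satisfies $f(x)\gr x-2$ and $f''(x)\ls D^2\min\{1,f(x),e^{-D(x-2)}\}$.
Considering $\zeta\ls3$ and $\zeta>3$ separately, we get $\zeta^2f''(\zeta)\ls CD^2\min\{1,f(\zeta)\}$.
The same distinction for $\lambda_l$ gives
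$$ \lambda_l\min\{1,f(\zeta)\}\ls3\bigl(f(\lambda_i)+f(\lambda_j)+f(\lambda_l)\bigr). $$
Thus~\eqref{eq:drift} is at most $C_1D^2\Tr f(A_t)$, and $e^{-C_1D^2t}\Tr f(A_t)$ is a nonnegative supermartingale.
Hence $\E\Tr f(A_t)\ls ne^{-D+C_1D^2t}$.
For $t\ls1/(2C_1)$ choose $D=1/(2C_1t)$.
The expected number of eigenvalues above $2$ is then at most $2ne^{-c/t}$, where $c=1/(4C_1)$.
All eigenvalues are at most $1/t$, so the first estimate follows.

Next take $f(x)=x^{-q}$ with $2\ls q\ls3$.
Then~\eqref{eq:drift} is at most
$$ 3\sum_i\lambda_i\lambda_i^{-q}+12\sum_{i,j,l}w_{ijl}\lambda_l\lambda_i^{-q}\ls C_2\sum_i\left(\lambda_i^{-q}\ln_+(1/\lambda_i)+e^{c\lambda_i}\right), $$
by Young's inequality $c\lambda y\ls y\ln_+y+e^{c\lambda}$.
Now let the exponent depend on time, $q=3-C_2t$ for $t\ls1/C_2$.
This adds $C_2\sum_i\lambda_i^{-q}\ln\lambda_i$ to the drift, and the total is at most $2C_2\Tr e^{cA_t}$.
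Stopping, Fatou's lemma and the first estimate give $\E\Tr A_t^{-q}\ls Cn$.
Finally, $x^{-2}\ls1+x^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:isomorphic}{\rm (iii)}$]
Let $E$ be Haar distributed and independent of the localization.
We identify $E$ with $\R^m$.

\emph{The upper comparison.}
Put $Q=\int_0^\infty A_t^2\,dt$, so that $\E\Tr Q=\E|X|^2=n$.
Lemma~\ref{lem:spectrum} gives $\E\|A_t\|^2\ls CL^2$ for $t\ls t_0/L$.
Using $\|A_t\|\ls1/t$ at later times, we get $\E\|Q\|\ls CL$.
By~\eqref{eq:chevet} and Markov's inequality, a set of subspaces of measure at least $0.9$ satisfies
$$ r^2:=\E\bigl(\|P_EQP_E\|\,\big|\,E\bigr)\ls C(1+\delta L). $$
Fix such an $E$.
The martingale $N_t=P_Ea_t$ converges to $P_EX$ and has $[N]_\infty=P_EQP_E$.
For $j\gr0$ let $\rho_j$ be the first time at which $\|[N]_t\|=4^jr^2$; then $\Prob\{\rho_j<\infty\}\ls4^{-j}$.
Apply~\eqref{eq:martingale} on $[0,\rho_0]$ and, conditionally, on each interval $[\rho_j,\rho_{j+1}]$.
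Subadditivity gives, for every gauge,
$$ \E\phi(P_EX)\ls r\ell(\phi)\Big(1+\sum_{j\gr0}2^{j+1}4^{-j}\Big)=5r\ell(\phi). $$
Thus $\beta(P_EX)\ls C\beta_{n,m}$.

\emph{The lower comparison.}
By~\eqref{eq:known}, $\alpha(P_EX)\ls C\sqrt L$ for every $E$.
It remains to prove the bound $C\sqrt{n/k}$ when $k=n-m$ exceeds a large absolute constant.
Let $S_t=(P_EA_t^2P_E)^{1/2}$, regarded as an operator on $E$, and let $s_t$ be its least eigenvalue.
Put $s=c\sqrt{k/n}$ with $c$ small.
By Lemma~\ref{lem:spectrum} and~\eqref{eq:lowM}, $\Prob\{s_t<s\}\ls0.01$ for $t\ls t_0$.
Hence a set of subspaces of measure at least $0.9$ satisfies
$$ \int_0^{t_0}\Prob\{s_t<s\mid E\}\,dt\ls t_0/4. $$
Fix such an $E$ and write $d(P_Ea_t)=S_t\,dW_t$, where $W$ is a standard Brownian motion in $E$.
For a gauge $\phi$ put $u_t=\phi*\gamma_{1-t}$.
Then $\nabla u_t(W_t)$ is a bounded martingale with differential $\nabla^2u_t(W_t)\,dW_t$.
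Jensen's inequality,~\eqref{eq:gauge} and the convexity of $u_t$ give
\begin{align*}
\E\phi(P_EX)&\gr\E\phi(P_Ea_{t_0})\gr\E\langle P_Ea_{t_0},\nabla u_{t_0}(W_{t_0})\rangle\\
&=\int_0^{t_0}\E\langle S_t,\nabla^2u_t(W_t)\rangle\,dt\gr\int_0^{t_0}\E\,s_t\Delta u_t(W_t)\,dt.
\end{align*}
By~\eqref{eq:laplacian}, $\Delta u_t(W_t)$ takes values in $[0,2\ell(\phi)]$ and has mean $\ell(\phi)$.
The last integrand is therefore at least $s\ell(\phi)(1-2\Prob\{s_t<s\mid E\})$.
We conclude that $\E\phi(P_EX)\gr st_0\ell(\phi)/2$, as required.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gaussian images of tensors}\label{sec:tensors}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section and the next we assume that $1\ls m\ls cn/L$ with $c$ small.
This forces $n$ to be large.
Put $K=\lceil L\rceil$; we may assume that $K\gr4$.

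Let $\cU$ be the class of functions $\phi*\gamma_1*\nu$ on $\R^m$, where $\phi$ is a gauge with $\ell(\phi)\ls1$ and $\nu$ is a probability measure with finite first moment.
To control high powers of the Laplacian, we also use Gaussian noise with a small random variance.
Set
$$ \omega=\frac K\delta\int_0^{\delta/K}\gamma_s\,ds,\qquad\cU_0=\{u*\omega^{*K}:u\in\cU\}\subseteq\cU. $$
For a tensor $S$ of order $j$ on $\R^m$ define
$$ \|S\|_{\cU}=\sup_{u\in\cU}\sup_{x\in\R^m}|\langle\nabla^ju(x),S\rangle|, $$
and define $\|S\|_{\cU_0}$ in the same way.
Put $\cN(S)=\E\|S(g_1,\ldots,g_{j-2},\cdot,\cdot)\|$ if $j\gr2$, and $\cN(S)=|S|$ if $j\ls1$.
In both cases $\cN(S)\ls\|S\|_\HS$.
The next lemma removes the supremum over gauges.

\begin{lemma}\label{lem:derivatives}
Let $k=j+2r$ with $3\ls k\ls K+1$, and let $S$ have order $j$.
For $u\in\cU$,
$$ |\langle\nabla^j\Delta^ru,S\rangle|\ls3k^{j/2}D^r\cN(S) $$
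everywhere, with $D=k\sqrt{2m}$.
For $u\in\cU_0$ this also holds with $D=4K/\delta$.
\end{lemma}

\begin{proof}
Write $\gamma_1$ as a convolution of $k$ copies of $\gamma_{1/k}$.
If $j\gr2$, integrate by parts once in each of $j-1$ copies.
By~\eqref{eq:gauge},
\begin{align*}
\langle\nabla^j(\phi*\gamma_{(j-1)/k})(x),S\rangle&=k^{(j-1)/2}\,\E\Big\langle\nabla\phi\Big(x+k^{-1/2}\sum_{i<j}g_i\Big),S(g_1,\ldots,g_{j-1},\cdot)\Big\rangle\\
&\ls k^{(j-1)/2}\,\E\phi\bigl(S(g_1,\ldots,g_{j-1},\cdot)\bigr)\ls k^{(j-1)/2}\cN(S),
\end{align*}
and the same holds for $-S$.
If $j=1$, use $|\nabla\phi|\ls3$.
If $j=0$, use $0\ls\Delta(\phi*\gamma_{1/k})\ls\sqrt k\ls D$ for one of the Laplacians.

Each remaining Laplacian can be placed on its own unused copy of $\gamma_{1/k}$.
The signed measure $\Delta\gamma_{1/k}$ has total variation $k\,\E\bigl||g|^2-m\bigr|\ls k\sqrt{2m}$.
If $u\in\cU_0$, the Laplacians can instead be placed on distinct copies of $\omega$.
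By the heat equation, $\Delta\omega=(2K/\delta)(\gamma_{\delta/K}-\gamma_0)$, which has total variation at most $4K/\delta$.
\end{proof}

For a tensor $T$ of order $k$ on $\R^n$, we abbreviate its image $\Gamma^{\otimes k}T$ on $\R^m$ to $\Gamma T$.

\begin{proposition}\label{prop:tensors}
For every $0<\varepsilon<1$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if $m\ls c_\varepsilon n/L$, every tensor $T$ of order $k$ on $\R^n$ satisfies
\begin{align}
\E\|\Gamma T\|_{\cU_0}&\ls\varepsilon^k\|T\|_\HS,&&3\ls k\ls K+1,\label{eq:tensor-HS}\\
\E\|\Gamma T\|_{\cU_0}&\ls C_\varepsilon\varepsilon^k\delta\,[T],&&3\ls k\ls K,\label{eq:tensor-main}\\
\E\|\Gamma T\|_{\cU}&\ls C\delta\,[T],&&k=3,4.\label{eq:tensor-low}
\end{align}
\end{proposition}

\begin{proof}
Let $D=k\sqrt{2m}$ for the class $\cU$, and $D=\min\{k\sqrt{2m},4K/\delta\}$ for the class $\cU_0$.
Put
$$ p_k=\sqrt{k(m+k)/n},\qquad q_k=k^2D/\sqrt n. $$
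For both classes $p_k,q_k\ls2k^3\sqrt\delta$.
For $\cU_0$ we also have
$$ q_k\ls CK^3\min\{\delta^{1/2},\delta^{-1}n^{-1/2}\}\ls CK^3n^{-1/6}. $$
Fix $0<\eta<1$, to be chosen small in terms of $\varepsilon$.
If $c_\varepsilon$ is small enough, then $p_k\ls p_{K+1}\ls\eta$, and $q_k\ls\eta$ for the class $\cU_0$.

By (W1),
\begin{equation}\label{eq:wick}
\langle\nabla^ku,\Gamma T\rangle=\sum_\pi n^{-r}\langle\nabla^j\Delta^ru,\wick{\Gamma^{\otimes j}}T_\pi\rangle.
\end{equation}
Here $\pi$ runs over the families of $r\gr0$ disjoint pairs of indices, $j=k-2r$, and $T_\pi$ is the contraction of $T$ along these pairs.
For each $r$ there are at most $k^{2r}$ such families.
Let $S^\sigma$ denote the tensor $S$ with indices permuted by $\sigma$, and let $\operatorname{cyc}(\sigma)$ be the number of cycles of $\sigma$.
By (W2),
$$ \E\|\wick{\Gamma^{\otimes j}}S\|_\HS^2=n^{-j}\sum_\sigma m^{\operatorname{cyc}(\sigma)}\langle S,S^\sigma\rangle\ls\frac{m(m+1)\cdots(m+j-1)}{n^j}\|S\|_\HS^2. $$
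By Lemma~\ref{lem:derivatives}, the terms of~\eqref{eq:wick} with $r$ pairs therefore contribute at most
\begin{equation}\label{eq:pairs}
3p_k^jq_k^r\max_\pi n^{-r/2}\|T_\pi\|_\HS
\end{equation}
to the expected supremum.
We have $\|T_\pi\|_\HS\ls n^{r/2}\|T\|_\HS$ and $j+r\gr k/2$.
Summing over $r$ gives $\E\|\Gamma T\|_{\cU_0}\ls3k\eta^{k/2}\|T\|_\HS$, which proves~\eqref{eq:tensor-HS}.

For the other two estimates, assume that $[T]=1$ and $k\ls K$.

\emph{Terms with $r\gr1$.}
Here $\|T_\pi\|_\HS\ls n^{r/2}$.
If $j\gr1$, this follows from the flattening which separates the paired indices from the unpaired ones.
If $j=0$, then $r\gr2$, and we separate one pair from the others.
Since $j+r\gr2$, two of the factors in $p_k^jq_k^r$ can be bounded by $2k^3\sqrt\delta$.
Thus~\eqref{eq:pairs} is at most $12k^6\delta\eta^{k/2-2}$ for $\cU_0$, and at most $C\delta$ for $\cU$ when $k\ls4$.

\emph{The term with $r=0$.}
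Put $d=k-2$ and write $\Gamma=(\Gamma_1+\Gamma_2+\Gamma_3)/\sqrt3$ with independent copies $\Gamma_i$ of $\Gamma$.
By (W3), $\wick{\Gamma^{\otimes k}}$ is $3^{k/2}$ times the conditional expectation of $\wick{\Gamma_1^{\otimes d}}\otimes\Gamma_2\otimes\Gamma_3$ given $\Gamma$.
Put $w_i=\Gamma_1^{\mathsf T}g_i$ and
$$ M=T(\wick{w_1\otimes\cdots\otimes w_d},\cdot,\cdot), $$
where the Wick product is taken conditionally on the $g_i$.
Jensen's inequality and two applications of the first estimate in~\eqref{eq:chevet} give
\begin{equation}\label{eq:decoupled}
\E\,\cN(\wick{\Gamma^{\otimes k}}T)\ls3^{k/2}\,\E\|\Gamma_2M\Gamma_3^{\mathsf T}\|\ls3^{k/2}\,\E\left(\frac{2\sqrt m}n\|M\|_\HS+\delta\|M\|\right).
\end{equation}

Let $\lambda$ be the operator norm of the matrix with columns $g_1,\ldots,g_d$.
Then $\E\lambda^d\ls(C\sqrt{m+k})^d$.
Given the $g_i$, the Gaussian vector $(w_1,\ldots,w_d)$ has covariance at most $(\lambda^2/n)I$.
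Adding an independent Gaussian vector, we can complete it to $\lambda n^{-1/2}(G_1,\ldots,G_d)$.
By (W3), $M$ is then a conditional expectation of $(\lambda/\sqrt n)^d\,T(G_1,\ldots,G_d,\cdot,\cdot)$.
Moreover,
$$ \E\|T(G_1,\ldots,G_d,\cdot,\cdot)\|_\HS\ls\sqrt n,\qquad\E\|T(G_1,\ldots,G_d,\cdot,\cdot)\|\ls C^k(K/k)^{d/2}. $$
The second bound is~\eqref{eq:NCK} with $p=2K/k$, for which $n^{1/p}\ls e^{k/2}$.
Substituting in~\eqref{eq:decoupled} and using Lemma~\ref{lem:derivatives}, we bound the term with $r=0$ by
$$ C^kk^{k/2}\Big(\frac{m+k}n\Big)^{d/2}\Big(\sqrt\delta+\delta(K/k)^{d/2}\Big)\ls C^kk\bigl(p_k^{k-2}\sqrt\delta+\delta\eta^{k-2}\bigr)\ls C_1^k\delta\eta^{k-3}. $$
In the last step we bounded one factor $p_k$ by $2k^3\sqrt\delta$.
Adding all terms proves~\eqref{eq:tensor-low}, and also~\eqref{eq:tensor-main} if $\eta$ is small enough.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
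\section{Almost isometric comparison on random marginals}\label{sec:isometric}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Take $G$, $\Gamma$ and the localization independent, and put
$$ X_t=a_t+A_t^{1/2}G. $$
Each $X_t$ is isotropic.
We shall pass from $G$ to $X_1$ by a cumulant expansion, and from $X_1$ to $X$ by It\^o's formula.
Both steps use the fact that $\Gamma X_t$ contains a Gaussian component of size $t^{-1/2}$.

\begin{lemma}\label{lem:component}
There is an absolute constant $0<\sigma<1$ such that, for every $t\gr1$, the event $\Omega_t=\{\Gamma A_t\Gamma^{\mathsf T}\succeq\sigma^2I/t\}$ has probability at least $1-Ce^{-c\sqrt n}$.
\end{lemma}

\begin{proof}
Put $y=\theta_t/t$.
By Lemma~\ref{lem:external}(3), the pair $(X,y)$ has density at most $C^nt^{n/2}$, and $\Prob\{|y|>C_1\sqrt n\}\ls2e^{-\sqrt n}$.
Since $a_t$ is a function of $y$, the set of pairs $(x,y)$ with $|y|\ls C_1\sqrt n$ and $|x-a_t|\ls2b\sqrt{n/t}$ has volume at most $(Cb)^nt^{-n/2}$.
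For a small absolute $b>0$ we obtain
$$ \Prob\{|X-a_t|\ls2b\sqrt{n/t}\}\ls3e^{-\sqrt n}. $$
When $\Tr A_t\ls2b^2n/t$, this event has conditional probability at least $1/2$ given $\theta_t$.
Hence $\Tr A_t>2b^2n/t$ with probability at least $1-6e^{-\sqrt n}$.
In that case $A_t\preceq I/t$ implies that at least $b^2n$ eigenvalues of $A_t$ exceed $b^2/t$.
Let $F$ be the span of the corresponding eigenvectors.
We may assume that $16m\ls b^2n$.
Since $\Gamma$ is independent of $F$, we have $\Gamma P_F\Gamma^{\mathsf T}\succeq b^2I/4$ with probability at least $1-e^{-cn}$.
Take $\sigma=b^2/2$.
\end{proof}

For log-concave vectors, the flattenings of cumulant tensors which isolate one index are bounded in~\cite{BKL}.
We need all flattenings, and we need them for $X_1$, which need not be log-concave.
We also need a remainder that depends only on $\theta_1$, so that the Gaussian component stays available for smoothing.

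\begin{lemma}\label{lem:expansion}
There are tensors $T_k$ of order $k$, $3\ls k\ls K+1$, such that
\begin{equation}\label{eq:expansion}
\E\bigl(\langle X_1,\nabla f(X_1)\rangle-\Delta f(X_1)\bigr)=\sum_{k=3}^{K+1}\E\langle T_k,\nabla^kf(X_1)\rangle
\end{equation}
for every smooth $f$ whose derivatives grow at most polynomially.
For $k<K$ the tensor $T_k$ is deterministic and $[T_k]\ls C^k$.
For $k=K,K+1$ it is a function of $\theta_1$ and $\E\|T_k\|_\HS^2\ls C^Kn$.
\end{lemma}

\begin{proof}
Write $\overline h=\E(h(X_1)\mid\theta_1)$.
Differentiation with respect to $\theta_1$ gives
$$ \partial_i\overline h=\langle A_1e_i,\overline{\nabla h}\rangle+\tfrac12\langle H_{1,i},\overline{\nabla^2h}\rangle. $$
The vector $\theta_1/\sqrt2$ is isotropic and log-concave.
Lemma~\ref{lem:external}(1) and~\eqref{eq:BL} therefore imply
\begin{equation}\label{eq:conditional}
\Var\overline h\ls C\,\E\left(|\overline{\nabla h}|^2+\|\overline{\nabla^2h}\,A_1^{1/2}\|_\HS^2\right).
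\end{equation}
Since $\overline{\nabla^2h}\,A_1^{1/2}=\E(\nabla h(X_1)\otimes G\mid\theta_1)$, Bessel's inequality bounds the right hand side by $C\E|\nabla h(X_1)|^2$.
The expected conditional variance of $h(X_1)$ obeys the same bound, by the Gaussian Poincar\'e inequality.
Thus $X_1$ has Poincar\'e constant at most $C$.

\emph{The cumulants.}
The function $\Lambda(x)=\ln\E e^{\langle x,X_1\rangle}$ is analytic near $0$.
Put $\kappa_k=\nabla^k\Lambda(0)$, and $T_k=\kappa_k/(k-1)!$ for $2\ls k<K$; in particular $T_2=I$.
Define the Appell polynomials $P_i$, with values in the symmetric tensors, by
$$ e^{\langle x,z\rangle-\Lambda(x)}=\sum_{i\gr0}\langle P_i(z),x^{\otimes i}\rangle. $$
For $i\gr1$ and symmetric $S$ we have $\E P_i(X_1)=0$ and $\partial_l\langle P_i,S\rangle=\langle P_{i-1},S(e_l,\cdot,\ldots,\cdot)\rangle$.
By the Poincar\'e inequality and induction, $\E\langle P_i(X_1),S\rangle^2\ls C^{2i}\|S\|_\HS^2$.
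Hence $B_{i,j}=\E P_i(X_1)\otimes P_j(X_1)$ is a bilinear form of norm at most $C^{i+j}$ on pairs of tensors of orders $i$ and $j$.
Furthermore,
$$ \Lambda(x+y)-\Lambda(x)-\Lambda(y)=\ln\Big(1+\sum_{i,j\gr1}B_{i,j}(x^{\otimes i},y^{\otimes j})\Big). $$
Compare the terms of bidegree $(i,j)$, where $i,j\gr1$ and $i+j=k$.
On the left we get $\kappa_k(x^{\otimes i},y^{\otimes j})/(i!\,j!)$.
On the right we get a combination of at most $2^k$ tensor products of the forms $B$, indexed by pairs of compositions of $i$ and $j$.
The coefficients have modulus at most one, and each product has norm at most $C^k$.
Symmetrization in each of the two groups of indices is a contraction.
The corresponding flattening of $\kappa_k$ therefore has norm at most $(2C)^ki!\,j!\ls(2C)^k(k-1)!$.
This proves the bound for $[T_k]$.

\emph{The remainder.}
Consider the linear functional
$$ \mathcal Lf=\E\langle X_1,\nabla f(X_1)\rangle-\sum_{k=2}^{K-1}\langle T_k,\E\nabla^kf(X_1)\rangle. $$
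On the function $e^{\langle x,\cdot\rangle}$ it takes the value
$$ e^{\Lambda(x)}\Big(\langle x,\nabla\Lambda(x)\rangle-\sum_{k=2}^{K-1}\langle T_k,x^{\otimes k}\rangle\Big)=O(|x|^K). $$
So $\mathcal L$ vanishes on polynomials of degree less than $K$.
Subtracting such a polynomial from $f$, we can arrange that $\E\nabla^kf(X_1)=0$ for $1\ls k<K$.
Put $N_k=(\E\|\overline{\nabla^kf}\|_\HS^2)^{1/2}$.
Applying~\eqref{eq:conditional} to the entries of $\nabla^kf$ gives $N_k\ls C(N_{k+1}+N_{k+2})$ for $1\ls k<K$.
Consequently,
$$ |\mathcal Lf|=\bigl|\E\langle a_1,\overline{\nabla f}\rangle+\E\langle A_1,\overline{\nabla^2f}\rangle\bigr|\ls\sqrt n\,(N_1+N_2)\ls C^K\sqrt n\,(N_K+N_{K+1}). $$
The subtraction changes neither the first nor the last expression, so the inequality between them holds for every $f$.
Thus $\mathcal Lf$ is a bounded linear functional of the pair $(\overline{\nabla^Kf},\overline{\nabla^{K+1}f})$ in $L_2$ of the law of $\theta_1$.
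The Riesz representation theorem provides $T_K$ and $T_{K+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:isometric}$]
All suprema below are over gauges $\phi$ on $\R^m$ with $\ell(\phi)\ls1$, and expectations inside a supremum are conditional on $\Gamma$.
We first prove that
\begin{equation}\label{eq:goal}
\E\sup_\phi|\E\phi(\Gamma X)-\E\phi(\Gamma G)|\ls C\delta.
\end{equation}
Put $\phi_0=\phi*\gamma_{1/n^2}$.
Since $0\ls\phi_0-\phi\ls1/n\ls\delta$, it suffices to prove~\eqref{eq:goal} with $\phi_0$ in place of $\phi$.
Let $\widetilde\omega$ be the image of $\omega^{*K}$ under multiplication by $\sigma$, and put $\phi_1=\phi_0*\widetilde\omega$.

\emph{Rescaling.}
Let $t\gr1$ and $3\ls k\ls K+1$.
Let $T$ be a tensor of order $k$ which is a function of $\theta_t$ and satisfies $\E\|T\|_\HS^2\ls n^C$.
Suppose that $u=\phi_0*\gamma_\Sigma$ with $\Sigma\succeq\Gamma A_t\Gamma^{\mathsf T}$.
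On $\Omega_t$, homogeneity of $\phi$ shows that $\tau^{-1}u(\tau\,\cdot)\in\cU$ for $\tau=\sigma/\sqrt t$.
Hence, at every point,
\begin{equation}\label{eq:rescaled}
|\langle\nabla^ku,\Gamma T\rangle|\ls(\sqrt t/\sigma)^{k-1}\|\Gamma T\|_\cU\qquad\text{on }\Omega_t.
\end{equation}
If $t=1$ and $u=\phi_1*\gamma_\Sigma$, the same holds with $\cU_0$ in place of $\cU$.
Outside $\Omega_t$, both functions can be rescaled into $\cU$ with $\tau=1/n$.
Lemma~\ref{lem:derivatives} then bounds the left hand side by $3k^{k/2}n^{k-1}\|\Gamma\|^k\|T\|_\HS$.
By Lemma~\ref{lem:component} and the Cauchy--Schwarz inequality, the integral of this bound over the complement of $\Omega_t$ is at most
\begin{equation}\label{eq:bad}
n^{CK}e^{-c\sqrt n}\ls n^{-4}.
\end{equation}
Since $\Gamma$ and $\theta_t$ are independent, Proposition~\ref{prop:tensors} can be applied to $T$ conditionally on $\theta_t$.

\emph{From $G$ to $X_1$.}
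Fix $\Gamma$ and put $f_s(x)=\E\phi_1(\Gamma(\sqrt s\,x+\sqrt{1-s}\,G'))$ for $0\ls s\ls1$.
Then $\partial_sf_s(x)=(\langle x,\nabla f_s(x)\rangle-\Delta f_s(x))/(2s)$.
Apply~\eqref{eq:expansion} and integrate over $G$.
This gives
$$ \E\phi_1(\Gamma X_1)-\E\phi_1(\Gamma G)=\frac12\sum_{k=3}^{K+1}\int_0^1s^{k/2-1}\,\E\langle\nabla^ku_s(\sqrt s\,\Gamma a_1),\Gamma T_k\rangle\,ds, $$
where $u_s=\phi_1*\gamma_{\Sigma_s}$ and $\Sigma_s=\Gamma(sA_1+(1-s)I)\Gamma^{\mathsf T}\succeq\Gamma A_1\Gamma^{\mathsf T}$.
We use~\eqref{eq:rescaled} and~\eqref{eq:bad}, followed by~\eqref{eq:tensor-main} for $k<K$ and by~\eqref{eq:tensor-HS} for $k=K,K+1$.
With an absolute constant $C_1$, we obtain
$$ \E\sup_\phi|\E\phi_1(\Gamma X_1)-\E\phi_1(\Gamma G)|\ls C_\varepsilon\delta\sum_{k\gr3}(C_1\varepsilon)^k+2\sqrt n\,(C_1\varepsilon)^K+Kn^{-4}. $$
Fix $\varepsilon=e^{-2}/C_1$.
Then $(C_1\varepsilon)^K\ls n^{-2}$, and the right hand side is at most $C\delta$.

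We now return from $\phi_1$ to $\phi_0$.
Let $u=\phi_0*\gamma_\Sigma$, where $\Sigma$ is $\Gamma A_1\Gamma^{\mathsf T}$ or $\Gamma\Gamma^{\mathsf T}$.
The measure $\widetilde\omega$ is a mixture of measures $\gamma_s$ with $s\ls\delta$, so $|u*\widetilde\omega-u|\ls\delta\sup\Delta u$.
By~\eqref{eq:laplacian}, $\sup\Delta u$ is at most $1/\sigma$ on $\Omega_1$ and is always at most $n$.
Together with Lemma~\ref{lem:component}, this shows that
\begin{equation}\label{eq:first}
\E\sup_\phi|\E\phi_0(\Gamma X_1)-\E\phi_0(\Gamma G)|\ls C\delta.
\end{equation}

\emph{From $X_1$ to $X$.}
Fix $\Gamma$ again and put $v(a,A)=\E\phi_0(\Gamma(a+A^{1/2}G))$.
Writing $\nabla$ for differentiation in $a$, we have $\partial v/\partial A=\frac12\nabla^2v$.
In It\^o's formula for $v(a_t,A_t)$, the quadratic variation of $a_t$ contributes $\frac12\langle\nabla^2v,A_t^2\rangle$, and the drift of $A_t$ contributes its negative.
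The remaining drift is
$$ \frac12\langle\nabla^3v,R_3\rangle+\frac18\langle\nabla^4v,R_4\rangle,\qquad R_3=\sum_iA_te_i\otimes H_{t,i},\qquad R_4=\sum_iH_{t,i}\otimes H_{t,i}. $$
For $t\gr1$ the stochastic integrals have bounded integrands, so they have mean zero.

By~\eqref{eq:BL}, $[H_t]\ls2t^{-3/2}$ and hence $[R_3]\ls2t^{-5/2}$.
Every flattening of $R_4$ is a composition of two flattenings of $H_t$, each possibly tensored with the identity.
Thus $[R_4]\ls4t^{-3}$.
Moreover, $\langle\nabla^kv,R_k\rangle=\langle\nabla^ku(\Gamma a_t),\Gamma R_k\rangle$ for $u=\phi_0*\gamma_{\Gamma A_t\Gamma^{\mathsf T}}$.
From~\eqref{eq:rescaled},~\eqref{eq:bad} and~\eqref{eq:tensor-low} we get
\begin{equation}\label{eq:second}
\E\sup_\phi|\E\phi_0(\Gamma X_{n^2})-\E\phi_0(\Gamma X_1)|\ls\int_1^{n^2}\bigl(C\delta\,t^{-3/2}+n^{-4}\bigr)dt\ls C\delta.
\end{equation}
Finally, $\phi_0$ is $3$-Lipschitz, and
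$$ \E|\Gamma(X-X_{n^2})|^2=2\delta\,\E\Tr A_{n^2}\ls2\delta/n\ls2\delta^2. $$
Combining this with~\eqref{eq:first} and~\eqref{eq:second} proves~\eqref{eq:goal}.

\emph{Passage to subspaces.}
The row space $E$ of $\Gamma$ is Haar distributed and independent of $\Gamma\Gamma^{\mathsf T}$.
Every gauge on $E$ has the form $\phi\circ\Gamma$, and $\Gamma P_E=\Gamma$.
The event $\Gamma\Gamma^{\mathsf T}\succeq I/4$ has probability at least $1/2$.
On this event,~\eqref{eq:gauge} gives $\E\phi(\Gamma G)\gr\ell(\phi)/2$, so the supremum in Theorem~\ref{th:isometric} is at most twice the supremum in~\eqref{eq:goal}.
Since the event is independent of $E$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:dimension}$]
Theorem~\ref{th:example} gives $m(n,\varepsilon)\ls C\max\{\sqrt n,\varepsilon n\}=C\varepsilon n$.
Theorem~\ref{th:isomorphic}(ii) gives $m(n,\varepsilon)\ls C(1+\varepsilon^2)n/L$.
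Since also $m(n,\varepsilon)\ls n$, the upper estimate holds.

For the lower estimate, let $C_1\gr1$ be the constant in Theorem~\ref{th:isomorphic}(iii).
If $\varepsilon\ls2C_1$, apply Theorem~\ref{th:isometric} with $m=\lfloor cn\min\{\varepsilon,1/L\}\rfloor$.
For small $c$ it provides a marginal with relative error at most $\min\{\varepsilon,1\}/2$, and then $\max\{\alpha,\beta\}\ls1+\varepsilon$.
If $\varepsilon>2C_1$, take $m=\lfloor n\min\{1/2,\varepsilon^2/(4C_1^2L)\}\rfloor$.
Theorem~\ref{th:isomorphic}(iii) provides a marginal with $\alpha\ls\sqrt2\,C_1\ls\varepsilon$ and $\beta\ls C_1+\varepsilon/2\ls\varepsilon$.
In both cases $m$ has the asserted order.
\end{proof}

\footnotesize
\bigskip

\noindent {\bf Keywords:} log-concave random vectors, marginals, Gaussian comparison, Sudakov minoration, stochastic localization, random tensors.

\smallskip

\noindent {\bf 2020 Mathematics Subject Classification:} Primary 60E15; Secondary 52A23, 46B09, 60F05.

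\end{document}
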